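# A Distribution-Free Reduction from Linear Contextual Bandit Algorithms to a Single Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhang and Zhang (2022) attach an estimator to every algorithm for stochastic linear contextual bandits and show, for normal contexts, that low regret forces it to be accurate. We ask whether an estimator can *replace* the algorithm: is there one parameter vector whose greedy rule performs about as well, whatever the context distribution and the true parameter? Their estimator can lose an arbitrarily large factor. We construct one that loses at most a factor of 2 for every context distribution without ties, and no smaller factor is possible. Such an estimator can be learned from contexts and actions alone. Given one run of length $T$ in dimension $d$, with high probability its regret over $T$ periods is at most $2+\eta$ times the regret of the run plus $O_\eta(d)$, simultaneously for all parameters with reward gaps at most 1. The additive term has the optimal order in $d$ and depends on neither $T$ nor the number of arms.

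## 1. Introduction

Algorithms for linear contextual bandits typically choose arms with the help of an estimate of the reward parameter. He et al. (2022) proved a converse for normal contexts. They view the algorithm in each period as a classifier, take the linear classifier that agrees with it most often, and show that regret dominates the error of this induced estimator. Under normal contexts, that error is proportional to the regret of acting greedily on the estimator. Read this way, their theorem suggests a question about every context distribution: can the algorithm be discarded in favor of one parameter vector, extracted from its behavior alone, at a constant-factor loss in regret?

In this paper, we show that it can, and we determine the loss. The estimator must change: we take the normalized parameter under which the algorithm has the *least regret*. If the context distribution is known and has no ties, a short convexity argument gives the sharp factor 2. With ties, the sharp factor for finitely supported distributions is $\min\{K,d+1\}$, where $K$ is the number of arms. Our main result concerns an unknown distribution. From $n$ context–action pairs, a randomly tilted version of the estimator attains the factor $2+\eta$ with the optimal additive error $O(d/n)$, however large $K$ is.

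As a consequence, an observer who never sees a reward can turn one run of any bandit algorithm into a single parameter with comparable regret. No margin, diversity or noise condition is needed.

### 1.1. Related Work

**Induced Estimators.** He et al. (2022) treat normal and truncated normal contexts and certain mixtures of them, and reach $K$ arms by a binary encoding. Their estimator is a population version of the maximum score estimator (Manski, 1975). Our objective is the suboptimality loss of inverse optimization (Mohajerin Esfahani et al., 2018). Nekipelov et al. (2015) use a similar principle to infer the values of bidders.

**Mixtures of Estimators.** Every decision rule has the same mean feature vector as some mixture of greedy rules (cf. Abbeel & Ng, 2004). This suffices for bounds in expectation, but an individual draw from the mixture may be poor. In online inverse optimization, Sakaue et al. (2025) produce a sequence of estimators with regret $R+O(\sqrt{Rd\log T}+d\log T)$, where $R$ is the demonstrator's regret. Dewasurendra (2026) obtains a horizon-free $O(d)$ bound for correct demonstrations, using rules that need not be greedy. Regret is not convex in the estimator, so averaging a sequence does not give our guarantee.

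**A Single Estimator.** For a demonstrator that is always optimal, Fatemi et al. (2026) prove a tight $O(d/n)$ bound, improving on Daniely & Shalev-Shwartz (2014). For a bandit demonstrator, Kong et al. (2026) obtain per-period regret $O(\sqrt{d\log K\log T/T})$. They assume that, after a burn-in, the demonstrator errs in every context with probability bounded below $1/2$.

**Techniques.** The largest weight that one extreme point can receive in a convex combination was studied by Aron & Lohman (1987); Section 3.1 rests on this geometry. Random linear tilts appear in private learning (Chaudhuri et al., 2011), and Areces et al. (2026) use them to find stationary points of nonsmooth stochastic convex problems. We need relative error in every direction, so we draw the tilt from a Macbeath region (Macbeath, 1952). Our analysis adapts the sampling argument of Clarkson & Shor (1989), with volumes in place of counts. Lemma A.1 uses a separate net at each scale, in the spirit of Dewasurendra (2026).

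### 1.2. Comparison

Table 1 lists bounds on the per-period regret of a single estimator. Here $r$ is the regret of the given rule and $R$ is the regret of the given run. In the last two rows, reward gaps are at most 1, and $\eta$ and the failure probability are constants.

| Input | Bound from Literature | Our Bound |
|---|---|---|
| A rule and the context distribution | $O(r)$ for normal-type contexts | $2r$ for all contexts without ties |
| $n$ samples of a rule | $O(d/n)$ when $r=0$ | $(2+\eta)r+O(d/n)$ |
| One run of an algorithm | $O(\sqrt{d\log K\log T/T})$ under a noise condition | $(2+\eta)R/T+O(d/T)$ |

*Table 1.* Comparison

## 2. A Generic Formulation

Let $d,K\ge2$. In period $t$, a context $X_t=(x_{t1},\dots,x_{tK})\in(\mathbb R^d)^K$ is drawn from a distribution $F$ with finite first moments, independently of the past. An algorithm $\pi$ selects an arm $a_t$ and receives a reward with mean $x_{ta_t}^\top\theta^*$. We assume nothing else about the rewards.

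A *rule* $\sigma$ is a possibly randomized map from contexts to arms. Given the past, $\pi$ follows some rule $\sigma_t$ in period $t$. The regrets of an arm and of a rule under a parameter $\theta$ are
$$\ell(\theta;X,a)=\max_b\,(x_b-x_a)^\top\theta,\qquad r(\sigma,\theta)=E\,\ell(\theta;X,\sigma(X)).$$
Both are nonnegative, convex and positively homogeneous in $\theta$.

For $\vartheta\ne0$, the *greedy rule* $g_\vartheta$ selects the first maximizer of $x_a^\top\vartheta$. We abbreviate $r(g_\vartheta,\theta)$ to $r(\vartheta,\theta)$. All minimizers below are selected measurably. We use two conditions.

**No Ties.** A context is *tied at* $\vartheta$ if $x_a^\top\vartheta=x_b^\top\vartheta$ for some $x_a\ne x_b$. We say that $F$ has no ties if this has probability zero for each fixed $\vartheta\neq0$. It suffices that the differences $x_a-x_b$ have densities, which need not be bounded.

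**Bounded Gaps.** There is a known norm $\|\cdot\|$ such that, almost surely, $|(x_a-x_b)^\top\theta|\le\|\theta\|$ for all $a,b,\theta$. We write $B$ for the unit ball of the dual norm.

## 3. A Generic Reduction

Section 3.1 treats a known $F$ and Section 3.2 an unknown one. Section 3.3 shows that both terms of the resulting bound are necessary.

### 3.1. When $F$ is Known

For two arms and $z=x_1-x_2$, He et al. (2022) maximize
$$P(\sigma(X)=1,\ z^\top\vartheta>0)+P(\sigma(X)=2,\ z^\top\vartheta\le0).\tag{1}$$
This counts cheap and costly decisions equally, which can be misleading for general $F$.

**Proposition 3.1.** *For each $0<\varepsilon<\pi/4$, there are a distribution without ties, with $d=K=2$ and $\|z\|_2=1$, and a rule $\sigma$ with $r(\sigma,e_1)\le\varepsilon$, such that every nonzero maximizer $\vartheta$ of (1) has $\vartheta^\top e_1\le0$ and $r(\vartheta,e_1)\ge1/8$.*

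Let $S=\{\vartheta\in\mathbb R^d:|\vartheta_1|=1\}$. We define the *least-regret estimator* $\theta^\sigma$ as follows. If $r(\sigma,\cdot)$ vanishes at a nonzero vector, take such a vector. Otherwise $r(\sigma,\cdot)$ is coercive, and we take its minimizer over $S$.

**Lemma 3.2.** *Let $H:\mathbb R^d\to[0,\infty)$ be convex and positively homogeneous, and let $\vartheta$ minimize $H$ over $S$. Then $v=H(\vartheta)\vartheta_1e_1$ is a subgradient of $H$ at $\vartheta$, and $|v^\top\theta|\le H(\theta)$ for all $\theta$.*

**Theorem 3.3.** *If $F$ has no ties, then every rule $\sigma$ satisfies*
$$r(\theta^\sigma,\theta)\le2\,r(\sigma,\theta)\qquad\text{for all }\theta\in\mathbb R^d.$$

If $F$ has ties and the greedy choice must be unambiguous, the constant changes.

**Proposition 3.4.** *Let $F$ have finite support. For every rule $\sigma$, there is a vector $\vartheta$ at which no context in the support is tied and such that*
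$$r(\vartheta,\theta)\le\min\{K,d+1\}\,r(\sigma,\theta)\qquad\text{for all }\theta.$$
*For every $K$ and $d$, this constant is the best possible.*

### 3.2. When $F$ is Unknown

Suppose that we only have pairs $(X_i,a_i)$, $1\le i\le n$. Fix $0<\eta\le1/2$ and $0<\delta<1$. For a large absolute constant $C$, let
$$\Lambda=d\log(1/\eta)+\log(1/\delta),\qquad D=C\Lambda/\eta.$$
Define
$$\hat\rho(\theta)=\sum_{i=1}^n\ell(\theta;X_i,a_i),\qquad \hat G(\theta)=\hat\rho(\theta)+2D\|\theta\|,$$
$$\hat Q=\{\xi:|\xi^\top\theta|\le\hat G(\theta)\text{ for all }\theta\}.$$
Draw $\xi$ uniformly from the convex body $\eta\hat Q$, and output
$$\hat\theta\in\arg\min_{\vartheta\in S}\big\{\hat G(\vartheta)-\xi^\top\vartheta\big\}.\tag{2}$$
Thus the tilt changes the objective by a factor of at most $1\pm\eta$ at every point. Problem (2) consists of two convex programs, one for each sign of $\vartheta_1$. They are linear programs for the $\ell_1$ and $\ell_\infty$ norms.

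**Theorem 3.5.** *Suppose that $F$ has no ties and bounded gaps, and that the pairs $(X_i,a_i)$ are independent samples of a rule $\sigma$. With probability at least $1-\delta$,*
$$r(\hat\theta,\theta)\le(2+14\eta)\,r(\sigma,\theta)+22C\,\frac{d\log(1/\eta)+\log(1/\delta)}{\eta n}\,\|\theta\|\qquad\text{for all }\theta\in\mathbb R^d.$$

A union bound over greedy rules would give $d\log(nK)$ in place of $d$. That is of order at least $d^2$ when the number of arms is exponential in $d$. The tilt lets us avoid this union bound.

**With Ties.** For an arbitrary $F$ with bounded gaps, add an independent uniform draw from $B/n$ to every arm vector. The new distribution has no ties, its gaps are bounded by $3\|\theta\|$, and each regret changes by at most $2\|\theta\|/n$. Theorem 3.5 therefore holds for every such $F$, with a larger additive constant, if the greedy rule is also applied to perturbed contexts.

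### 3.3. Comparing With a Lower Bound

**Proposition 3.6.** *Let $K=2$.*

*(a) Suppose that $F$ has no ties and $P(x_1\ne x_2)>0$. If $\sigma$ selects an arm uniformly at random, then $r(\vartheta,-\vartheta)=2r(\sigma,-\vartheta)>0$ for every $\vartheta\ne0$.*

*(b) Let $n\ge d$ and $\|\cdot\|=\|\cdot\|_\infty$. There is an $F$ with no ties and bounded gaps such that the following holds for every method that maps $n$ samples to a rule $\hat\sigma$. For some $\theta\in\{\pm1\}^d$, if the samples come from the zero-regret rule $g_\theta$, then $r(\hat\sigma,\theta)\ge d/(32n)$ with probability at least $1/16$.*

The factor 2 is therefore sharp for every nontrivial two-armed distribution without ties. The order $d/n$ is needed even if $F$ is known and the output is allowed to be any rule.

## 4. Applications of the Generic Reduction

### 4.1. One Run of a Bandit Algorithm

The pairs produced by a bandit algorithm are not independent, because its rule changes with the history. The reduction still applies. Let $\hat R_T(\theta)=\sum_{t=1}^T\ell(\theta;X_t,a_t)$, so that $\hat R_T(\theta^*)$ is the regret of the run.

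**Theorem 4.1.** *Suppose that $F$ has no ties and bounded gaps, and let $0<\eta\le1/4$. Each estimator below uses only $(X_t,a_t)_{t\le T}$ and independent randomness. For every algorithm $\pi$, with probability at least $1-\delta$,*
$$T\,r(\hat\theta,\theta)\le(2+36\eta)\,\hat R_T(\theta)+\Gamma\|\theta\|\qquad\text{for all }\theta\in\mathbb R^d,$$
*where*

*(a) $\Gamma=O\big(\eta^{-1}(d\log(T/\eta)+\log(1/\delta))\big)$ for estimator (2), applied to all $T$ pairs with $\delta T^{-d}$ in place of $\delta$;*

*(b) $\Gamma=O\big(\eta^{-2}(d\log(1/\eta)+\log(1/\delta))\big)$ for a two-stage version of (2) described in the proof.*

By Proposition 3.6, neither the factor 2 nor the order $d$ in (b) can be improved in general. For example, an algorithm with logarithmic regret yields a single parameter with per-period regret $O(\log T/T)$.

### 4.2. Estimation Errors

By Theorem 3.3, any estimation error dominated by the regret of greedy rules is dominated, up to a factor of 2, by the regret of every algorithm. Let $\theta^\pi_t=\theta^{\sigma_t}$ and $\theta^*\ne0$. Following He et al. (2022), write $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$ and
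$$L_\Sigma=E\left\|\frac{\theta^*}{\|\theta^*\|_\Sigma}-\frac{\theta_t^\pi}{\|\theta_t^\pi\|_\Sigma}\right\|_\Sigma^2 .$$

**Proposition 4.2.** *(a) Let the $K$ arms be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ positive definite. Let $c_K=\Theta(\sqrt{\log K})$ be the expected maximum of $K$ independent standard normal variables. Then*
$$E\,r(\sigma_t,\theta^*)\ge\tfrac14c_K\|\theta^*\|_\Sigma L_\Sigma.$$

*(b) Let $K=2$. Suppose that the projection of $z$ on every two-dimensional subspace has a density that is at least $p$ on the centered disc of radius $b$. Then*
$$E\,r(\sigma_t,\theta^*)\ge\tfrac16pb^3\|\theta^*\|_2L_I.$$

Part (a) obtains the factor $\sqrt{\log K}$ without a binary encoding. Part (b) requires no symmetry.

### 4.3. With Batch or Privacy Constraints

The estimators in Theorem 4.1 depend on the rewards only through the actions. If $\pi$ is batched, they use only rewards revealed before its last batch. If, for fixed contexts, the action sequence of $\pi$ is differentially private in the rewards, then so are the estimators, with the same privacy parameters.

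## 5. Conclusion

For every context distribution without ties, a decision rule can be replaced by one parameter vector at the price of doubling its regret. With bounded gaps, learning such a vector from actions adds an arbitrarily small relative loss and $O(d/n)$ regret. We do not know whether the horizon-free bound in Theorem 4.1(b) can be attained efficiently, since our construction uses an exhaustive search. Our lower bound uses the $\ell_\infty$ norm, and the best additive term for other particular norms remains open.

## A. Appendix

*Proof of Proposition 3.1.* Let $x_2=0$ and $z=(\cos\phi,\sin\phi)$. With probability $1/5$, draw $\phi$ uniformly from the central arc $[-\varepsilon,\varepsilon]$. With probability $2/5$ each, draw it uniformly from one of the side arcs $\pm[\pi/2-\varepsilon,\pi/2)$. Let $\sigma$ select arm 1 exactly on the central arc. Then $r(\sigma,e_1)\le\frac45\sin\varepsilon\le\varepsilon$.

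The vector $-e_1$ scores $4/5$ in (1). The sign of $z^\top\vartheta$ is the sign of $\vartheta_1+\vartheta_2\tan\phi$, which is monotone in $\phi$. If it is positive anywhere on the central arc, it is positive on a whole side arc, and the score is at most $3/5$. Every maximizer therefore has $z^\top\vartheta\le0$ on the central arc. This gives $\vartheta_1\le0$ and $r(\vartheta,e_1)\ge\frac15\cos\varepsilon\ge\frac18$. □

*Proof of Lemma 3.2.* If $\theta_1\ne0$, then $\theta/|\theta_1|\in S$, so $H(\theta)\ge H(\vartheta)|\theta_1|=|v^\top\theta|$. If $\theta_1=0$, the same inequality follows from $H\ge0$. Since $v^\top\vartheta=H(\vartheta)$, the vector $v$ is a subgradient at $\vartheta$. □

*Proof of Theorem 3.3.* Let $H=r(\sigma,\cdot)$ and $\vartheta=\theta^\sigma$. Since $F$ has no ties, dominated convergence shows that $H$ is differentiable at $\vartheta$, with gradient $E[x_{g_\vartheta(X)}-x_{\sigma(X)}]$. Hence
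$$r(\vartheta,\theta)=H(\theta)-\nabla H(\vartheta)^\top\theta .$$
If $H(\vartheta)=0$, then $\vartheta$ is a global minimizer and the gradient vanishes. Otherwise the gradient is the vector $v$ of Lemma 3.2, and the right side is at most $2H(\theta)$. □

*Proof of Proposition 3.4.* Let context $X^j$ have probability $p_j$, and let $Z=\sum_jp_j\operatorname{conv}(X^j)$. The mean $m=Ex_{\sigma(X)}$ lies in $Z$, and $r(\sigma,\theta)=\max_{y\in Z}(y-m)^\top\theta$. Each vertex $v$ of $Z$ is the mean of $g_\vartheta$ for a generic $\vartheta$ in its normal cone, and no context is tied at such a vector. It therefore suffices to write
$$m=\tfrac1k v+(1-\tfrac1k)w,\qquad v\text{ a vertex},\quad w\in Z,\tag{3}$$
for $k=d+1$ and for $k=K$. Carathéodory's theorem gives the first case.

For $k=K$, we use induction on $\dim Z$. The mean $c$ of the uniform rule has the form (3) with *every* vertex $v$: take $w$ to be the mean of the rule that is uniform on the other $K-1$ arms. This settles $m=c$, which includes the case $\dim Z=0$.

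If $m\ne c$, then $m$ lies between $c$ and a point $m'$ of a proper face of $Z$. That face is again a weighted sum of convex hulls of $K$ points, allowing repetitions. By induction, $m'$ has the form (3) for some vertex $v$. So does $c$ with the same $v$, and hence so does $m$.

For sharpness, take one context whose distinct arms are $k=\min\{K,d+1\}$ affinely independent points, and let $\sigma$ be uniform on them. Whichever point the greedy rule selects, some $\theta$ gives all the other points a reward larger by exactly 1. The two regrets are then $1$ and $1/k$. □

The proof of Theorem 3.5 uses three lemmas. Inequalities between positively homogeneous functions are understood to hold on the whole sphere $\|\theta\|=1$, and we omit the argument $\theta$. The first lemma controls a given sequence of rules under all parameters at once.

**Lemma A.1.** *Assume bounded gaps. Suppose that, given the past, $X_i\sim F$ and $a_i$ follows a rule $\sigma_i$ determined by the past. Let $\hat\rho=\sum_{i\le n}\ell(\cdot\,;X_i,a_i)$ and $\rho=\sum_{i\le n}r(\sigma_i,\cdot)$. There is an absolute constant $c_0$ such that, for $0<\eta\le1/2$ and $u>0$, with probability at least $1-e^{-u}$,*
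$$|\hat\rho-\rho|\le\eta\rho+c_0\,\frac{d\log(1/\eta)+u}{\eta}.$$

*Proof.* Let $\gamma=\eta/5$. For an adapted sequence of events, let $N$ be the number that occur and $M$ the sum of their conditional probabilities. Then $E\exp(\lambda N-(e^\lambda-1)M)\le1$ for every real $\lambda$. Taking $\lambda=\pm\gamma$ shows that, with probability at least $1-2e^{-v}$,
$$N\le(1+\gamma)M+2v/\gamma,\qquad M\le(1+\gamma)N+2v/\gamma.\tag{4}$$

Write $\ell_i=\ell(\cdot\,;X_i,a_i)$. This function is 1-Lipschitz and takes values in $[0,1]$ on the sphere. Let $s_j=(1+\gamma)^{-j}$ and $\epsilon_j=s_j-s_{j+1}=\gamma s_{j+1}$. For each $j\ge1$, take an $\epsilon_j$-net of the sphere with at most $(3/\epsilon_j)^d$ points. At each net point $\theta'$, apply (4) to the events $\{\ell_i(\theta')>s_j\}$ with $v=u+(d+1)\log(3/\epsilon_j)$. Since $\sum_j\epsilon_j\le1$, the total failure probability is at most $e^{-u}$.

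Fix a unit vector $\theta$, and let $N(s)$ and $M(s)$ refer to the events $\{\ell_i(\theta)>s\}$. For $0<s\le1$, take the least $j\ge1$ with $s_{j-1}\le s$. Then $s_{j+1}\ge s(1+\gamma)^{-3}$. The point $\theta'$ of the $j$th net nearest to $\theta$ satisfies
$$\{\ell_i(\theta)>s\}\subseteq\{\ell_i(\theta')>s_j\}\subseteq\{\ell_i(\theta)>s_{j+1}\}.$$
Consequently,
$$N(s)\le(1+\gamma)M\big(s(1+\gamma)^{-3}\big)+\frac2\gamma\Big(u+(d+1)\log\frac4{\gamma s}\Big).$$
Integrating over $0<s\le1$ gives
$$\hat\rho\le(1+\gamma)^4\rho+\frac2\gamma\big(u+(d+1)\log(4e/\gamma)\big).$$
The same argument applies with $\hat\rho$ and $\rho$ exchanged. The lemma follows because $(1+\gamma)^4\le1+\eta$. □

Lemma A.1 does not apply directly to $g_{\hat\theta}$, which depends on the sample. We will bound the law of $\hat\theta$ by a measure that splits into pieces, each determined by fewer than $d$ contexts. For each piece, the remaining contexts are a fresh sample.

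For a convex function $f:\mathbb R^{d-1}\to\mathbb R$, the set function $A\mapsto\operatorname{vol}\big(\bigcup_{w\in A}\partial f(w)\big)$ is a Borel measure, the *Monge–Ampère measure* of $f$. It varies weakly continuously under locally uniform convergence of $f$ (Gutiérrez, 2001, Sections 1.1–1.2), so the random measures below are measurable.

Let $\Pi$ delete the first coordinate. For a convex function $H$ on $\mathbb R^d$, add the Monge–Ampère measures of its restrictions to the two hyperplanes of $S$:
$$\mu_H(A)=\sum_{s=\pm1}\operatorname{vol}\big(\Pi\,\partial H(A\cap\{\vartheta_1=s\})\big).$$
Let $\mu=\mu_{\hat G}$. Changing the arms $a_i$ adds a linear function to $\hat G$, so $\mu$ depends only on the contexts. All subgradients of $\hat G$ lie in $(n+2D)B$, so
$$\mu(S)\le2(n+2D)^{d-1}\operatorname{vol}(\Pi B).\tag{5}$$

In the next two lemmas, $F$ has no ties and bounded gaps, and the contexts are i.i.d. from $F$.

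**Lemma A.2.** *(a) Almost surely, at every $\vartheta\in S$, fewer than $d$ of the contexts are tied.*

*(b) Let $A\subseteq S$ be a fixed Borel set, and let $\mathcal E(\vartheta)$ be a jointly measurable family of events determined by the contexts. Suppose that $P(\mathcal E(\vartheta)\mid X_I)\le q$ for all $\vartheta\in A$, all index sets $I$ with $|I|<d$, and all values of $X_I=(X_i)_{i\in I}$. Then*
$$E\,\mu\{\vartheta\in A:\mathcal E(\vartheta)\}\le q\,E\mu(A).$$

*Proof.* (a) Fix one hyperplane of $S$, $d$ distinct indices, and a pair of arms for each index. Let $L_j$ be the flat in this hyperplane on which each of the first $j$ pairs consists of distinct vectors with equal rewards. If $L_{j-1}$ is nonempty, its point of least Euclidean norm is independent of the $j$th chosen context. Almost surely, that point is not in $L_j$. The dimension therefore drops at each step. Since $\dim L_0=d-1$, the flat $L_d$ is empty. A finite union bound proves (a).

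(b) Let $T_i\subseteq S$ be the closed set on which $X_i$ is tied. Define
$$H_I(\theta)=2D\|\theta\|+\sum_{i\in I}\max_ax_{ia}^\top\theta,$$
and let $\mu_I$ be the restriction of $\mu_{H_I}$ to $\bigcap_{i\in I}T_i$, with the empty intersection equal to $S$. This measure depends only on $X_I$. For $j\notin I$, Fubini's theorem and the absence of ties give $\mu_I(T_j)=0$ almost surely.

On the relatively open set $S\setminus\bigcup_{j\notin I}T_j$, the difference $\hat G-H_I$ is locally linear. The two subdifferentials are locally translates of each other, so $\mu=\mu_{H_I}$ there. Partition $S$ according to which contexts are tied. By (a), we obtain $\mu=\sum_{|I|<d}\mu_I$ almost surely. Hence
$$E\,\mu\{\vartheta\in A:\mathcal E(\vartheta)\}=\sum_{|I|<d}E\int_AP(\mathcal E(\vartheta)\mid X_I)\,\mu_I(d\vartheta)\le q\,E\mu(A).\qquad\square$$

Using the total mass (5) would cost a term $d\log n$. The next lemma avoids it by using only the mass of estimators whose regret is comparable to a fixed reference function.

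**Lemma A.3.** *Let $\rho:\mathbb R^d\to[0,\infty)$ be a fixed convex, positively homogeneous function. Let the arms $a_i$ depend on the contexts in any way, and let $\mathcal G$ be the event $|\hat\rho-\rho|\le\eta\rho+D$. With probability at least $P(\mathcal G)-\delta/2$, estimator (2) satisfies*
$$n\,r(\hat\theta,\cdot)\le(2+14\eta)\rho+22D.$$

*Proof.* For $\vartheta\in S$, define
$$\rho_\vartheta=n\,r(\vartheta,\cdot),\qquad\hat\rho_\vartheta=\sum_i\ell(\cdot\,;X_i,g_\vartheta(X_i)),$$
$$\Delta(\vartheta)=\sup_{\|\theta\|=1}\big\{|\hat\rho_\vartheta(\theta)-\rho_\vartheta(\theta)|-\eta\rho_\vartheta(\theta)\big\}.$$

*Step 1: a fixed estimator.* Replacing fewer than $d$ contexts by independent copies changes $\Delta(\vartheta)$ by at most $d$. Let $\kappa=C/(2c_0)$. For large $C$, we have $d+c_0d\log(1/\eta)/\eta\le D/2$. Lemma A.1 with $u=\kappa\tau\Lambda$ therefore gives, for $\tau\ge1$ and $|I|<d$,
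$$P(\Delta(\vartheta)>\tau D\mid X_I)\le e^{-\kappa\tau\Lambda}.\tag{6}$$

*Step 2: regret on the sample.* Every $y\in\partial\hat G(\vartheta)$ has the form $\sum_i(p_i-x_{ia_i})+2Db$. Here $b\in B$, and $p_i$ is a convex combination of the arms of $X_i$ that are optimal for $\vartheta$. By Lemma A.2(a), $p_i$ is the greedy arm for all but fewer than $d\le D$ indices. Thus
$$\big|y^\top\theta-\big(\hat\rho(\theta)-\hat\rho_\vartheta(\theta)\big)\big|\le3D\|\theta\|.\tag{7}$$

Apply Lemma 3.2 to the objective of (2), which lies between $(1-\eta)\hat G$ and $(1+\eta)\hat G$. We obtain $y=v+\xi\in\partial\hat G(\hat\theta)$ with $\Pi y=\Pi\xi$ and $|y^\top\theta|\le(1+2\eta)\hat G(\theta)$. By (7), $\hat\rho_{\hat\theta}\le(2+2\eta)\hat\rho+7D$. Therefore
$$(1-\eta)\rho_{\hat\theta}\le(2+2\eta)\hat\rho+7D+\Delta(\hat\theta).\tag{8}$$
On $\mathcal G$, this implies
$$(1-\eta)\rho_{\hat\theta}\le2(1+\eta)^2\rho+10D+\Delta(\hat\theta).\tag{9}$$
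Since $2(1+\eta)^2/(1-\eta)\le2+14\eta$, it remains to prove that $P(\mathcal G,\ \Delta(\hat\theta)>D)\le\delta/2$.

*Step 3: from probability to volume.* The length of the chord of $\hat Q$ in direction $e_1$ is a concave function on $\Pi\hat Q$. Its average is at least $1/d$ times its maximum, because its subgraph contains a cone of that height. The density of $\Pi\xi$ is therefore at most $d/\operatorname{vol}(\eta\Pi\hat Q)$.

By Step 2, $\hat\theta\in A$ implies $\Pi\xi\in\Pi\,\partial\hat G(A)$. For any Borel set $A\subseteq S$, which may depend on the data, we get
$$P(\hat\theta\in A\mid\text{data})\le\frac{d\,\mu(A)}{\eta^{d-1}\operatorname{vol}(\Pi\hat Q)}.\tag{10}$$

*Step 4: the local mass.* Define the deterministic objects
$$G=\rho+2D\|\cdot\|,\qquad Q=\{\xi:|\xi^\top\theta|\le G(\theta)\text{ for all }\theta\},$$
$$A_\tau=\{\vartheta\in S:\rho_\vartheta\le12\tau G\},\qquad\tau\ge1.$$
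If $\vartheta\in A_\tau$ and $\Delta(\vartheta)\le D$, then $0\le\hat\rho_\vartheta\le18\tau G+D$. Let $y,y'$ be subgradients of $\hat G$ at two such points. By (7),
$$|(y-y')^\top\theta|\le18\tau G(\theta)+7D\|\theta\|\le22\tau G(\theta).$$
All these subgradients thus lie in one translate of $22\tau Q$, and
$$\mu\{\vartheta\in A_\tau:\Delta(\vartheta)\le D\}\le2(22\tau)^{d-1}\operatorname{vol}(\Pi Q).$$
By (6) and Lemma A.2(b), the rest of $A_\tau$ has expected mass at most $\frac12E\mu(A_\tau)$. This expectation is finite by (5), so
$$E\mu(A_\tau)\le4(22\tau)^{d-1}\operatorname{vol}(\Pi Q).\tag{11}$$

*Step 5: summing over scales.* On $\mathcal G$, we have $\hat G\ge G/2$ and hence $\hat Q\supseteq Q/2$. If also $\Delta(\hat\theta)\le2\tau D$, then (9) gives $\rho_{\hat\theta}\le2(5+\tau)G$, so $\hat\theta\in A_\tau$.

Apply (10) to $\{\vartheta\in A_\tau:\Delta(\vartheta)>\tau D\}$. Then use (6), Lemma A.2(b) and (11) to obtain
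$$P\big(\mathcal G,\ \tau D<\Delta(\hat\theta)\le2\tau D\big)\le4d\,(44\tau/\eta)^{d-1}e^{-\kappa\tau\Lambda}\le e^{-\tau\Lambda}.$$
The last inequality holds when the absolute constant $C$ is large. Since $e^{-\Lambda}\le\delta/4$, the sum over $\tau=1,2,4,\dots$ is at most $\delta/2$. □

*Proof of Theorem 3.5.* Take $\rho=n\,r(\sigma,\cdot)$. Lemma A.1 with $u=\log(2/\delta)$ gives $P(\mathcal G)\ge1-\delta/2$. Apply Lemma A.3 and divide by $n$. □

*Proof of Proposition 3.6.* (a) Under the parameter $-\vartheta$, the rule $g_\vartheta$ always selects a worst arm. Its regret is $E|z^\top\vartheta|>0$, while the uniform rule has half this regret.

(b) Let $x_2=0$. For each $j\le d$, with probability $1/(2n)$ the context has *type $j$*, meaning that $x_1=\frac34e_j+\frac14w$ with $w$ uniform in the $\ell_1$ unit ball. Otherwise $x_1=0$. This distribution has no ties and bounded gaps.

Draw $\theta$ uniformly from $\{\pm1\}^d$. In a context of type $j$, the optimal arm depends only on $\theta_j$, and the gap lies in $[1/2,1]$. Each type is absent from the sample with probability at least $1/2$. If type $j$ is absent, then $\theta_j$ remains uniform given the sample, and $\hat\sigma$ errs on that type with probability $1/2$.

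It follows that $E\,r(\hat\sigma,\theta)\ge d/(16n)$. Since $r(\hat\sigma,\theta)\le d/(2n)$ always, the regret is at least $d/(32n)$ with probability at least $1/16$. The same is then true for some fixed $\theta$. □

The remaining proofs apply the generic results. In Theorem 4.1(b), the first part of the run supplies the reference function for Lemma A.3, and the second part supplies fresh contexts.

*Proof of Theorem 4.1.* (a) Here $n=T$ and $\Lambda=d\log(T/\eta)+\log(1/\delta)$. Inequalities (6), (8) and (10) hold for arbitrary arms. Combine (5), (6), (10) and Lemma A.2(b) with $\hat Q\supseteq2DB$. This gives
$$P(\Delta(\hat\theta)>D)\le2d\,(2T/\eta)^{d-1}e^{-\kappa\Lambda}\le\delta .$$
Outside this event, (8) yields $T\,r(\hat\theta,\cdot)\le(2+8\eta)\hat R_T+16D$.

(b) If $T<1/\eta$, the bound is trivial. Otherwise let $n=\lceil\eta T\rceil$ and $m=T-n$, so that $n\le m$ and $T/m\le1+4\eta$. From the first $m$ periods, compute
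$$\rho=\frac nm\sum_{t\le m}\ell(\cdot\,;X_t,a_t).$$
Search all assignments of arms to the last $n$ contexts for one whose empirical regret satisfies $|\hat\rho-\rho|\le\eta\rho+D$. Apply (2) to the last $n$ contexts with that assignment, or with an arbitrary one if none exists.

We show that the search succeeds with probability at least $1-\delta/2$. Let $\bar\sigma$ be the uniform mixture of $\sigma_1,\dots,\sigma_m$, and let $\bar\rho=n\,r(\bar\sigma,\cdot)$. Consider the assignment obtained by running $\bar\sigma$ on the last $n$ contexts. Apply Lemma A.1, with $\eta/4$ and $u=\log(4/\delta)$, to the first $m$ periods and to this assignment. Since $n\le m$ and $C$ is large, with probability at least $1-\delta/2$,
$$|\rho-\bar\rho|\le\tfrac\eta4\bar\rho+\tfrac D3,\qquad|\hat\rho-\bar\rho|\le\tfrac\eta4\bar\rho+\tfrac D3 .$$
The first inequality gives $\bar\rho\le2(\rho+D/3)$. Adding the two then gives $|\hat\rho-\rho|\le\eta\rho+D$, as required.

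Conditionally on the first $m$ periods, $\rho$ is fixed and the last $n$ contexts are i.i.d. Lemma A.3 therefore gives $n\,r(\hat\theta,\cdot)\le(2+14\eta)\rho+22D$ with overall probability at least $1-\delta$. Multiply by $T/n$ and use $\rho\le(n/m)\hat R_T$ to obtain
$$T\,r(\hat\theta,\cdot)\le(1+4\eta)(2+14\eta)\hat R_T+22D/\eta\le(2+36\eta)\hat R_T+22D/\eta.\qquad\square$$

*Proof of Proposition 4.2.* In both cases $F$ has no ties. By Theorem 3.3, it suffices to evaluate or bound the regret of a greedy rule.

(a) Write $x_a=\zeta_a\Sigma\vartheta/\|\vartheta\|_\Sigma+x_a'$, where $\zeta_a=x_a^\top\vartheta/\|\vartheta\|_\Sigma$. The remainders $x_a'$ are centered and independent of $(\zeta_a)_a$. The greedy arm therefore has mean $c_K\Sigma\vartheta/\|\vartheta\|_\Sigma$, and
$$r(\vartheta,\theta)=\frac{c_K}2\|\theta\|_\Sigma\left\|\frac\theta{\|\theta\|_\Sigma}-\frac\vartheta{\|\vartheta\|_\Sigma}\right\|_\Sigma^2 .$$

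(b) Let $\beta$ be the angle between $\vartheta$ and $\theta$. In a plane containing both, the greedy rule errs on two wedges of angle $\beta$. In polar coordinates,
$$r(\vartheta,\theta)\ge2p\|\theta\|_2\int_0^\beta\!\!\int_0^b s^2\sin\phi\,ds\,d\phi=\frac{pb^3}3\|\theta\|_2\cdot2(1-\cos\beta).$$
The last factor is the squared distance between the two normalized vectors. □
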